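# Hinge-Loss Decentralized Detection With Conditionally Independent Sensors Is Constant-Factor Optimal Exactly When the Count Kernel Has Order at Least Half the Number of Sensors

Claude

*Autonomous unpublished manuscript*

***Abstract*—Kernel-based decentralized detection is compared with the best possible detector when the observations are finite-valued and conditionally independent, training data are unlimited, and regularization vanishes. In this setting the first-order count kernel already represents the optimal fusion rule. Nevertheless, hinge risk minimization is shown to be within a constant factor of the optimal error probability $\epsilon$ on all such networks if and only if two of the kernel's interaction sets cover all sensors. For $S$ sensors and a kernel of order $d$, the condition is $d\ge S/2$. For every fixed order and a sufficiently large fixed number of sensors, the worst-case optimal hinge risk is $\epsilon(\log(1/\epsilon))^{1-o(1)}$. Under a sensor selection budget, so is the error probability of the resulting detector. For the first-order kernel and at least three sensors, the worst-case error has exact order $\epsilon\log(1/\epsilon)/\log\log(1/\epsilon)$. With this kernel, no nonincreasing convex loss that tends to zero achieves a better order when three of four sensors must be selected.**

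***Index Terms*—Count kernel, decentralized detection, hinge loss, lower bound, secret sharing, sensor selection.**

## I. Introduction

In decentralized detection [1], sensors send quantized observations to a fusion center, which decides between two states. When the distribution is unknown, Nguyen, Wainwright, and Jordan [2] learn the sensor rules and the fusion rule by minimizing a convex surrogate risk over a reproducing kernel Hilbert space (RKHS). Wang, Liang, Xing, and Shen [3] added kernel weights and sensor selection. They justified the objective by bounding the error probability by the risk [3, Prop. 3].

Such a bound is informative to the extent that the smallest risk is comparable to the smallest error probability. We determine when it is, in the classical case of conditionally independent sensors. This case appears to be the most favorable one. The log-likelihood ratio is a sum of one term per sensor, so it lies in the RKHS of the count kernel used in [3], and there seems to be no need for interactions among sensors. We show that a constant-factor guarantee for the hinge loss requires interactions among half of them.

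### A. Main Contributions

Let $\epsilon$ be the optimal error probability and $t=\log(1/\epsilon)$. All results concern conditionally independent sensors and the unregularized population risk. The lower bounds hold for all sufficiently small $\epsilon$.

1. We characterize the count kernels for which the hinge loss is constant-factor optimal. If two interaction sets cover the sensors, the optimal hinge risk is at most $12\epsilon$. Otherwise, there is a network on which every risk minimizer has error at least $\epsilon t^{c}$, where $c>0$ depends on the kernel (Theorem 1).
2. The optimal hinge risk is always at most $(1+o(1))\epsilon t/\log t$. We show that no fixed kernel order lowers the exponent of $t$, once the number of sensors exceeds a constant depending on the order. Under a selection budget, the same holds for the error probability (Theorem 2).
3. For the first-order kernel, we show that the order $\epsilon t/\log t$ is exact from three sensors on. When three of four sensors are selected, it cannot be improved by any nonincreasing convex loss that tends to zero (Theorem 3).

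### B. Related Work on Surrogate Losses

The closest positive result is [4]. With unrestricted fusion rules, the optimal hinge risk is $2\epsilon$, and the hinge loss is consistent for the joint design of quantizers and fusion rule. The logistic and exponential losses are not. Our results describe how much of this guarantee survives when the fusion rule is confined to a count kernel.

Lower bounds for convex losses over linear and kernel classes appear in [5]–[8]. The closest in form is [8], which gives error $\Omega(\epsilon\sqrt t)$ for Gaussian features and $\Omega(\epsilon t)$ for log-concave features, where $\epsilon$ is the error of the best halfspace. These works corrupt the labels of a halfspace and do not require independence given the label. In our examples the features are conditionally independent, and the exact log-likelihood ratio belongs to the class being searched.

The proofs borrow several ideas.

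- Simons [9] showed that marginal laws determine the expectation of a sum of two random variables, but not of three. Our doubling identities are related to this phenomenon and to examples in [10].
- Theorem 1 uses replicated secret sharing [11]. Its covering condition is the $Q^2$ condition of Hirt and Maurer [12], under which shared secrets can be multiplied [13].
- Theorem 2 uses symmetrization [14] and Smolyak's truncation of tensor products [15].
- Matching marginals are the standard dual certificates for low-degree approximation [16], and some halfspaces are known to need large low-degree weights [17].

Large weights alone do not give our results. Under independence, a large value of the fusion rule usually costs almost nothing, because the opposite state is very unlikely there. The main difficulty is to make the points with large values carry the Bayes error.

## II. Background on Count Kernels

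Let $\mathcal T$ be a family of subsets of $[S]=\{1,\dots,S\}$ whose union is $[S]$. We call its members *interaction sets*, and write $z^T=(z^s)_{s\in T}$. On a finite product set, the weighted count kernel of $\mathcal T$ is

$$k_\beta(z,z')=\sum_{T\in\mathcal T}\beta^T\,\mathbb I[z^T=z'^T],\qquad \beta^T\ge0 .$$

The union of the associated RKHSs over all weights is the linear space

$$\mathcal W_{\mathcal T}=\Big\{w:\ w(z)=\sum_{T\in\mathcal T}w_T(z^T)\Big\}.$$

The kernel has *order* $d$ if $\mathcal T$ consists of all sets of size $d$. The kernel in [3, Eq. (1)] has order one. A function is *additive* if it is a sum of functions of single coordinates. Every $\mathcal W_{\mathcal T}$ contains the additive functions. All logarithms are natural.

## III. Problem Formulation

### A. System Model and Notations

A *network* consists of a state $Y\in\{\pm1\}$, finite-valued observations $X^1,\dots,X^S$ that are independent given $Y$, and finite message alphabets. Sensor $s$ independently draws its message $Z^s$ from a rule $Q_s(z^s|x^s)$.

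A *design* is a pair $(Q,w)$ with $w\in\mathcal W_{\mathcal T}$. It decides the sign of $w(Z)$, with ties broken arbitrarily, and its error probability is $P_e(Q,w)$. The benchmark $P^*$ is the smallest error probability over all sensor rules and all fusion rules. We write $P^*=\epsilon>0$ and $t=\log(1/\epsilon)$.

### B. Risk Minimization

A *loss* is a convex nonincreasing function $\phi:\mathbb R\to[0,\infty)$ with $\phi(0)>0$ and $\phi(v)\to0$ as $v\to\infty$. Examples are the logistic loss, the exponential loss, and the hinge loss $h(v)=(1-v)_+$. Define

$$R_\phi^*=\inf_{Q,w}\mathbb E\,\phi(Yw(Z)),\qquad 
P_\phi=\lim_{\eta\downarrow0}\ \inf\{P_e(Q,w):\ \mathbb E\,\phi(Yw(Z))\le R^*_\phi+\eta\}.$$

Thus $R^*_\phi$ is the optimal true risk of [3] without norm constraints. The quantity $P_\phi$ is a lower bound on the error of every risk minimizer. It also bounds from below the limiting error of any sequence of designs whose risk tends to $R_\phi^*$. The error of a design is at most its hinge risk, so

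$$P^*\le P_h\le R_h^* .$$

### C. Sensor Selection

Under a *budget* $k$, a design also chooses at most $k$ sensors, and $w$ depends only on their messages. The quantities $P^*$, $R_\phi^*$ and $P_\phi$ are then all defined subject to the budget. This is the combinatorial problem for which [3] uses an $l_1$ penalty as a proxy. There is no budget unless one is stated.

## IV. Main Results

### A. Upper Bounds on the Risk

*Proposition 1:* For every $\mathcal T$, with or without a budget, $R_h^*\le(1+o(1))\,\epsilon t/\log t$ as $\epsilon\to0$, uniformly over networks.

*Proof:* Fix sensors and rules attaining $P^*$, and let $\mu_\pm(z)=P(Z=z,Y=\pm1)$. A message that is impossible under one state reveals $Y$. Adding large signed multiples of the indicators of such messages to $w$ removes all loss when they occur. We may therefore restrict attention to the product set on which $\mu_\pm>0$. There $\Lambda=\log(\mu_+/\mu_-)$ is additive.

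Let $\mu_{\min}=\min(\mu_+,\mu_-)$, which has total mass $\epsilon$. For $c>0$, the rule $w=\Lambda/c$ has risk

$$\sum_z\mu_{\min}\Big[1+\frac{|\Lambda|}c+e^{|\Lambda|}\Big(1-\frac{|\Lambda|}c\Big)_+\Big]\le\epsilon\Big(1+\frac tc+e^c\Big).$$

Here Jensen's inequality gives $\sum(\mu_{\min}/\epsilon)|\Lambda|\le\log\sum\mu_{\min}e^{|\Lambda|}/\epsilon\le t$. Take $c=\log t-2\log\log t$. □

*Proposition 2:* If $T\cup T'=[S]$ for some $T,T'\in\mathcal T$, possibly equal, then $R_h^*\le12\epsilon$ for every network.

The proof is given in Appendix A.

### B. Preliminary on Constructing Networks

It is convenient to work with unnormalized weights. An *instance* is a finite set $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_S$ with positive functions $\mu_+,\mu_-$ whose logarithms are additive. Its *size* is $\max\{1,\log|\mathcal X|,\max|\log\mu_\pm|\}$. For $f\in\mathcal W_{\mathcal T}$ on $\mathcal X$, let

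$$\omega=\sum_x\min(\mu_+,\mu_-),\qquad H_\phi(f)=\sum_x\big[\mu_+\phi(f)+\mu_-\phi(-f)\big],\qquad H_\phi^*=\inf_fH_\phi(f),$$

$$E^*=\inf\Big\{\sum_x\big(\mu_+\mathbb I[f<0]+\mu_-\mathbb I[f>0]\big):\ H_h(f)\le H_h^*+1\Big\}.$$

The next three lemmas are proved in Appendix B. The networks they produce have equally likely states, and each sensor is allowed to send its observation unchanged.

*Lemma 1:* Given an instance of size at most $B$ and $t\ge4B$, there is a network of $S$ sensors with

$$P^*=\epsilon,\qquad R_h^*=\epsilon H_h^*/\omega,\qquad P_h\ge\epsilon E^*/(2\omega).$$

A *decoy* for an instance is an instance $(\mu'_+,\mu'_-)$ on $\mathcal X_2\times\dots\times\mathcal X_S$ in which $\mu'_+$ is a multiple of $\mu_+(x^1,\cdot)$ and $\mu'_-$ is a multiple of $\mu_-(x^1,\cdot)$. The choice of $x^1$ is immaterial. We mark the quantities of a decoy by primes.

*Lemma 2:* Let $S\ge2$ and use the kernel of order $d$. Suppose that an instance and a decoy have size at most $B$, that $\omega\le\omega'$, and that $H'^*_\phi<H^*_\phi$. If $t\ge S(2S+5)B$, there is a network of $S+1$ sensors with budget $S$ such that $P^*=\epsilon$ and $P_\phi\ge\epsilon\omega'/\omega$.

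The third lemma lets independent sensors behave as if they obeyed additive constraints.

*Lemma 3:* Let $p,q,u$ be additive, $f_0\in\mathcal W_{\mathcal T}$, and $\mathcal C=\{u=0\}$. Suppose that

$$|u|\ge2\max\{p,\ q,\ |f_0|+1,\ 2\log(4|\mathcal X|)\}\quad\text{outside }\mathcal C. \tag{1}$$

In the instance $\mu_+=e^{p+u}$, $\mu_-=e^{q-u}$, the points outside $\mathcal C$ contribute at most $1$ in total to $\omega$, and at most $1$ in total to $H_h(f_0+u)$.

Several constraints can be merged into one. If $\chi_0,\dots,\chi_k$ are additive and integer-valued, and $|\chi_i|<W$ for an integer $W$, then

$$\chi=\sum_{i=0}^kW^i\chi_i \tag{2}$$

vanishes exactly where all $\chi_i$ vanish, and $|\chi|<W^{k+1}$.

### C. Kernels With a Constant-Factor Guarantee

*Theorem 1:* Suppose that $T\cup T'\ne[S]$ for all $T,T'\in\mathcal T$. There is $c=c(\mathcal T)>0$ such that, for every sufficiently small $\epsilon$, some network of $S$ sensors has $P^*=\epsilon$ and

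$$P_h\ge\epsilon\,t^{c}.$$

Together with Proposition 2, this shows that $P_h/P^*$ is bounded over all networks of $S$ sensors if and only if two interaction sets cover $[S]$. The same holds for $R_h^*/P^*$. For the kernel of order $d$, the condition is $2d\ge S$.

*Outline of the Proof:* Two integers $a,b$ are split into shares, so that every interaction set misses a share of each. Any two shares meet at some sensor, so quadratic functions of the shares are additive. Lemma 3 can therefore impose $ab=0$.

On the branch $b=0$, the weight of the state $-1$ does not decay with $a$. On the branch $a=0$, the weight of the state $+1$ does not decay with $b$. A rule that separates $(a,b)=(1,0)$ from $(0,1)$ must take large values on these branches and pay for them. An explicit dual certificate shows that the hinge loss prefers to misclassify $(1,0)$. The details are in Appendix C. □

### D. Kernels of Fixed Order

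*Theorem 2:* For every $d\ge1$ there are $S$ and $C$ such that the following hold for the kernel of order $d$ and every sufficiently small $\epsilon$.

a) Some network of $S$ sensors has $P^*=\epsilon$ and $R_h^*\ge\epsilon t/(\log t)^C$.

b) Some network of $S+1$ sensors with budget $S$ has $P^*=\epsilon$ and $P_h\ge\epsilon t/(\log t)^C$.

By Proposition 1, both bounds are tight up to a power of $\log\log(1/\epsilon)$.

*Outline of the Proof:* The construction for Theorem 1 loses powers of $t$ because its alphabets are large and because multiplying two secrets squares their range. We now use shares of the form $\pm2^j$, $j\le n$, in which scale $2^j$ has probability $O(2^{-j})$. The alphabets are then polynomial in $n$. Pairs of scales whose product exceeds $2^n$ have mass $O(n2^{-n})$, and they can be removed while keeping the marginals exactly matched. The details are in Appendix D. □

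*Remark 1:* Norm constraints on $w$ or $\beta$ only increase the optimal risk. Hence, on the network in part a), the hinge risk bound of [3, Prop. 3] exceeds $P^*$ by a factor of at least $t^{1-o(1)}$ for every choice of kernel weights and norm bounds.

### E. The First-Order Kernel and Other Losses

*Theorem 3:* There are absolute constants $c,\epsilon_0>0$ such that the following hold for the first-order kernel and all $\epsilon<\epsilon_0$.

a) Some network of three sensors has $P^*=\epsilon$ and $P_h\ge c\,\epsilon t/\log t$.

b) For every loss $\phi$, some network of four sensors with budget three has $P^*=\epsilon$ and $P_\phi\ge c\,\epsilon t/\log t$.

*Outline of the Proof:* The first sensor sets a threshold on the sum of the other two. Respecting $n$ such thresholds forces the fusion rule to double $n$ times. For part b), a decoy has smaller $\phi$-risk but much larger Bayes error. The details are in Appendix E. □

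*Remark 2:* Proposition 1 and part b) show that, for selection with the first-order kernel, the hinge loss has the best worst-case order among all losses. Some constraint is necessary in part b). If all observations reach the fusion center, the logistic loss recovers the optimal rule.

## V. Conclusion

For conditionally independent sensors, hinge risk minimization is constant-factor optimal exactly when two interaction sets cover the network. For any fixed kernel order and enough sensors, the worst-case ratio of the optimal hinge risk to the optimal error is $(\log(1/\epsilon))^{1-o(1)}$.

The examples are worst cases at very small error probabilities, and they do not describe typical data. We have not determined the best exponent in Theorem 1 when $d\ge2$ and $S$ is just above $2d$. We also leave open whether Theorem 2 b) holds without a budget, and how the $l_1$ penalty of [3] behaves at a fixed positive strength.

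## Appendix A
## Proof of Proposition 2

Fix optimal sensor rules and remove revealing messages as in Proposition 1. Write $u=z^T$ and $v=z^{[S]\setminus T}$. Every function $F(u)+G(v)$ belongs to $\mathcal W_{\mathcal T}$. Moreover, $\Lambda(u,v)=\ell(u)-\ell(v)$ for a function $\ell$ on the disjoint union of the two alphabets.

Order this union by $\ell$, breaking ties arbitrarily. Regard $(u,v)$ as an interval with mass $\mu_{\min}(u,v)$. This mass equals $\mu_+$ if $u$ precedes $v$, and $\mu_-$ otherwise. The total mass is $\epsilon$.

For a block $I$ of consecutive symbols, define three masses:

- $m_{\rm in}$, of intervals that start before $I$ and end in $I$;
- $m_{\rm out}$, of intervals that start in $I$ and end after $I$;
- $m_{\rm over}$, of intervals that start before $I$ and end after $I$.

Let $\mu_\pm(I)$ be the weight of the pairs with both symbols in $I$. Split each of the three masses into its $\mu_+$ and $\mu_-$ parts. The product form of $\mu_\pm$ gives $\mu_\pm(I)\,m^\pm_{\rm over}=m^\pm_{\rm in}m^\pm_{\rm out}$. Hence

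$$\min\{\mu_+(I),\mu_-(I)\}\,m_{\rm over}\le m_{\rm in}m_{\rm out}. \tag{3}$$

Partition the symbols from left to right. Starting at the first unused symbol, let $I_k$ be the longest block with $m_{\rm in}<m_{\rm over}$. Let $I_k^+$ be $I_k$ together with the next symbol, which exists because $m_{\rm over}>0$. If there is no such block, let $I_k=I_k^+$ be the first unused symbol alone. A single symbol contains no pair, so (3) gives

$$\sum_k\min\{\mu_+(I_k),\mu_-(I_k)\}\le\sum_km_{\rm out}(I_k)\le\epsilon .$$

Let $\gamma_k$ be the mass crossing the left boundary of $I_k$. Then $\gamma_k=m_{\rm in}(I_k^+)+m_{\rm over}(I_k^+)\le2m_{\rm in}(I_k^+)$. Each symbol lies in at most two blocks $I_k^+$, so $\sum_k\gamma_k\le4\epsilon$.

Let $y_k\in\{\pm1\}$ be the state with the larger weight on $I_k$, and set

$$w(u,v)=2(k-l)+(y_k+y_l)/2\qquad(u\in I_k,\ v\in I_l).$$

The pairs with $k=l$ cost at most $2\epsilon$ in total. A pair with $k\ne l$ has margin at least one in favor of its more likely state, and costs at most $\mu_{\min}(2+2|k-l|)$. Since $\sum\mu_{\min}|k-l|=\sum_k\gamma_k$, the risk is at most $2\epsilon+2\epsilon+8\epsilon$. □

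## Appendix B
## Proofs of Lemmas 1–3

*Proof of Lemma 1:* Let $\lambda=\epsilon/\omega$. Since $\omega\ge e^{-B}$, we have $\lambda\sum\mu_\pm\le e^{-B}<1/2$. Given $Y=\pm1$, give sensors $2,\dots,S$ laws proportional to their factors in $\mu_\pm$. Give sensor 1 a law proportional to its factor with total mass $2\lambda\sum\mu_\pm$, and put the remaining mass on a new symbol that reveals $Y$.

Then $P(X=x,Y=\pm1)=\lambda\mu_\pm(x)$ on $\mathcal X$. The revealing symbols can be handled at no cost, so $P^*=\epsilon$ and the identity rules achieve the risk infimum $\lambda H_h^*$.

Any design is a mixture of designs with deterministic sensor rules. Each of these computes a function $f\in\mathcal W_{\mathcal T}$ of the observations, and has risk at least $\lambda H_h(f)\ge\lambda H_h^*$. Thus $R_h^*=\lambda H_h^*$. If the mixture has risk at most $\lambda(H_h^*+1/2)$, Markov's inequality gives $H_h(f)\le H_h^*+1$ with probability at least $1/2$. Its error is then at least $\lambda E^*/2$. □

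*Proof of Lemma 2:* Write $\mu_\pm=\prod_{s=1}^S\mu_{\pm,s}$ and $\mu'_\pm=\mu_{\pm,0}\prod_{s=2}^S\mu_{\pm,s}$, where the new sensor $0$ has a single symbol. Normalize the factors with $s\ge2$ to equal one at a reference point. All factors then lie in $[e^{-2B},e^{2B}]$.

Given $Y=\pm1$, let sensor $s$ observe $x^s$ with probability $\delta_s\mu_{\pm,s}(x^s)$, and otherwise reveal $Y$. Take $\delta_0=\delta_1=e^{-3B}$ and $\delta_2=\dots=\delta_S=\delta$, where $\frac12e^{-3B}\delta^{S-1}\omega=\epsilon$. The assumption on $t$ gives $\delta\le e^{-(2S+5)B}$, so these are valid laws.

The set $\{1,\dots,S\}$ has Bayes error $\epsilon$ and optimal risk $\epsilon H_\phi^*/\omega$. The set $\{0,2,\dots,S\}$ has Bayes error $\epsilon\omega'/\omega$ and the strictly smaller optimal risk $\epsilon H'^*_\phi/\omega$. A set that omits one of $2,\dots,S$ has Bayes error at least

$$\tfrac12e^{-6B}\delta^{S-2}e^{-2SB}\ge\tfrac12e^{-B}\delta^{S-1}\ge\epsilon\omega'/\omega ,$$

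because $\omega'\le e^{2B}$. So every admissible set other than $\{1,\dots,S\}$ has error at least $\epsilon\omega'/\omega\ge\epsilon$. Designs with risk close enough to $R_\phi^*$ cannot use $\{1,\dots,S\}$. □

*Proof of Lemma 3:* Where $u>0$, (1) gives $f_0+u\ge1$ and $\mu_-\le e^{-u/2}$. Both contributions of such a point are at most $\frac32ue^{-u/2}\le4e^{-u/4}\le1/|\mathcal X|$. The case $u<0$ is symmetric. □

## Appendix C
## Proof of Theorem 1

Constants in this appendix depend only on $\mathcal T$, and $N$ is a large integer.

*Sensors.* Let $T_1,\dots,T_m$ be the maximal members of $\mathcal T$. The hypothesis gives $m\ge3$. Introduce variables $v_i=(\xi_i,\xi_i')\in\{0,\dots,N\}^2$ for $1\le i\le m$. Sensor $s$ observes a copy of $v_i$ for every $i$ with $s\notin T_i$. An observation vector is *consistent* if all copies of each variable agree. We identify consistent vectors with pairs $(\xi,\xi')$. On these vectors, three facts hold.

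- (F1) Every $f\in\mathcal W_{\mathcal T}$ is a sum of $m$ functions, the $i$th of which does not depend on $v_i$.
- (F2) Every function of $(v_2,\dots,v_m)$ is a function of $x^{T_1}$, because $T_1\not\subseteq T_i$ for $i\ge2$.
- (F3) Every sum of functions of two variables $(v_i,v_l)$ extends to an additive function, because some sensor lies outside $T_i\cup T_l$.

*The certificate.* Let $a=N-\sum_i\xi_i$, and let $j$ be the number of zero coordinates of $\xi$. Define $b$ and $j'$ in the same way from $\xi'$. Let $D=\{\xi:a=0,\ j=0\}$.

Let $\tau(\xi)$ be the coefficient of $y^a$ in the power series

$$G_j(y)=(y-1)\Big(\frac{y}{y-1}\Big)^{j},$$

with $\tau=0$ when $a<0$. Explicitly:

- if $j=0$, then $\tau=\mathbb I[a=1]-\mathbb I[a=0]$;
- if $j=1$, then $\tau=\mathbb I[a=1]$;
- if $j\ge2$, then $|\tau|=\binom{a-2}{j-2}\le N^{j-2}$ for $a\ge j$, and $\tau=0$ otherwise.

Fix all coordinates but one, and suppose that $j_0$ of the fixed coordinates are zero. The sum of $\tau$ over the free coordinate is a coefficient of $G_{j_0+1}+(y+y^2+\cdots)G_{j_0}=0$. Therefore, by (F1), the function

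$$\sigma(\xi,\xi')=\tau(\xi)\,\mathbb I[\xi'\in D]-\mathbb I[\xi\in D]\,\tau(\xi')$$

satisfies

$$\sum\sigma f=0\quad\text{for all }f\in\mathcal W_{\mathcal T}. \tag{4}$$

It is supported on the set $\mathcal C$ of consistent vectors with $\xi\in D$ or $\xi'\in D$.

*Weights.* Let $\zeta$ count the zeros among $\xi_2,\dots,\xi_m$. Let $f_0=1$ if $\zeta\ge1$, and $f_0=-1$ otherwise. By (F2), $f_0$ extends to a $\pm1$-valued member of $\mathcal W_{\mathcal T}$. On consistent vectors set

$$e^p=N^{\,j'-2(a-1)^2+N^3\zeta},\qquad e^q=N^{\,j-2+3b^2+2j'}. \tag{5}$$

By (F3), $p$ and $q$ extend to additive functions bounded in absolute value by $N^4$.

The set $\mathcal C$ is defined by at most $2mS$ equalities between copies, together with

$$(a+2mNj)(b+2mNj')=0 .$$

The left side is also additive by (F3). Merge these constraints into $\chi$ as in (2), and put $u=2N^4\chi$. Then (1) holds. Lemma 3 gives an instance of size at most $N^{C}$ whose weights on $\mathcal C$ are (5).

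*The Bayes error.* On $\mathcal C$, we have $\mu_-=N^{j-2}$ when $\xi'\in D$, and $\mu_+=N^{j'-2}$ when $\xi\in D$. Since $\sum_\xi N^{j}=(2N)^m$,

$$\omega\le2^{m+1}N^{m-2}|D|+1. \tag{6}$$

*Near-minimizers.* For $x\in\mathcal C$, define

$$\Psi_x(v)=\mu_+(1-v)_++\mu_-(1+v)_++\sigma v .$$

Its slopes on $(-\infty,-1)$, $(-1,1)$ and $(1,\infty)$ are $\sigma-\mu_+$, $\sigma-\mu_++\mu_-$ and $\sigma+\mu_-$. It is minimized at $1$ if $0\le\sigma+\mu_-\le\mu_+$, and at $-1$ if $0\le\mu_+-\sigma\le\mu_-$. We check that $f_0(x)$ is always a minimizer.

1. Suppose $\xi'\in D$ and $\zeta\ge1$. Then $\sigma=\tau(\xi)$ and $\mu_-=N^{j-2}$. Hence $0\le\sigma+\mu_-\le2N^m\le\mu_+$.
2. Suppose $\xi'\in D$ and $\zeta=0$. Then $j\le1$, $\sigma=\mathbb I[a=1]$ and $\mu_+=N^{-2(a-1)^2}$. Hence $0\le\mu_+-\sigma\le N^{-2}\le\mu_-$.
3. Suppose $\xi'\notin D$, so that $\xi\in D$ and $f_0=-1$. Then $\sigma=-\tau(\xi')$, $\mu_+=N^{j'-2}$ and $\mu_-=N^{3b^2+j'}\mu_+\ge2\mu_+$. If $b=1$ and $j'\le1$, then $\sigma=-1$ and $0\le\mu_+-\sigma\le2\le\mu_-$. Otherwise $|\sigma|\le\mu_+$, and again $0\le\mu_+-\sigma\le\mu_-$.

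By (4), the contribution of $\mathcal C$ to $H_h(f)$ is $\sum_{\mathcal C}\Psi_x(f(x))$. Lemma 3 gives $H_h^*\le\sum_{\mathcal C}\Psi_x(f_0(x))+1$. So every $f$ with $H_h(f)\le H_h^*+1$ satisfies

$$\sum_{x\in\mathcal C}\big[\Psi_x(f(x))-\Psi_x(f_0(x))\big]\le2,$$

and all terms are nonnegative.

Consider the $\binom{N-2}{m-1}|D|$ points with $a=1$, $j=0$ and $\xi'\in D$. At each of them $\mu_+=\sigma=1$, $f_0=-1$, and the middle slope is $N^{-2}$. Thus $f\ge0$ at no more than $2N^2$ of them, and

$$E^*\ge\binom{N-2}{m-1}|D|-2N^2 .$$

Since $|D|=\binom{N-1}{m-1}$ and $m\ge3$, comparison with (6) gives $E^*/\omega\ge c'N$. Apply Lemma 1 with the largest $N$ such that $4N^C\le t$. □

## Appendix D
## Proof of Theorem 2

Constants in this appendix depend only on $d$, and $C$ may change from line to line. Let $n$ be large and $V=\{\pm2^j:0\le j\le n\}$. For a finitely supported signed measure, $\|\cdot\|$ is the sum of the absolute masses.

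*Lemma 4:* There are $k=k(d)$ and signed measures $\nu_l,\pi_l$ on $(V\cup\{0\})^k$, $0\le l\le n$, with $\nu_0=\pi_0=0$ and the following properties.

i) The measures $\nu_l$ and $\pi_l$ have the same marginal on any $d$ coordinates.

ii) On their supports, all coordinates have magnitude at most $2^l$. The coordinates sum to $0$ under $\nu_l$, and to at least $1$ under $\pi_l$.

iii) Both $\|\nu_l-\nu_{l-1}\|$ and $\|\pi_l-\pi_{l-1}\|$ are at most $C2^{-l}$. Each of $\nu_n,\pi_n$ is within $C2^{-n}$ of a probability measure.

*Proof:* Identify a multiset from $V$ with its count vector in $\mathbb R^V$. Products of measures on $\mathbb R^V$ denote convolution, $[y]$ is the unit mass at $y$, and $1=[0]$. Write $\alpha\equiv\alpha'$ if the two measures agree on all polynomials of degree at most $d$. This relation is preserved by products. A product of $d+1$ measures of total mass zero is $\equiv0$, since each factor lowers the degree of a polynomial.

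*Small shifts.* Let $\ell_0,\dots,\ell_d$ be the Lagrange polynomials for the nodes $0,\dots,d$. Let $C_1\ge1$ bound all $|\ell_i'|$ on $[-1,d+1]$, and put $L=\lceil12dC_1\rceil$.

Consider a multiset $g$ and a shift $\theta$ with $|\theta|\le1/L$. Let $J$ equal each of $1,\dots,d$ with probability $C_1|\theta|$, and equal $0$ otherwise. Define

$$\alpha_g=\sum_{i=0}^d\mathbb E\,\ell_i(J)\,[ig],\qquad\alpha_g'=\sum_{i=0}^d\mathbb E\,\ell_i(J+\theta)\,[ig].$$

Interpolation gives $\alpha_g'\equiv\alpha_g[\theta g]$. Both measures have total mass one, and their coefficients for $i\ge1$ lie in $[0,2C_1|\theta|]$. So each has the form $1+\rho_g-\|\rho_g\|$, with $\rho_g\ge0$ and $\|\rho_g\|\le2dC_1|\theta|$.

*Doubling.* At step $j=0,\dots,n-1$, use two multisets whose elements sum to zero:

$$\{2^j,-2^j\}\ \text{ with }\theta=2^{-j}/L,\qquad\{2^{j+1},-2^j,-2^j\}\ \text{ with }\theta=-2^{-j-1}/L .$$

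Let $e_j$ be the count vector of $\{2^j\}$. Over the steps $j<l$, the sum of the vectors $\theta g$ telescopes to $(e_0-2^{-l}e_l)/L$. Also $\sum|\theta|\le3/L$, so $\sum_g\|\rho_g\|\le1/2$. Define

$$A_l=\sum_{|G|\le d}\ \prod_{g\in G}(\alpha_g-1),$$

where $G$ ranges over sets of multisets from the steps $j<l$. Define $A_l'$ likewise from the $\alpha_g'$. Then $A_l\equiv\prod\alpha_g$ and $A_l'\equiv\prod\alpha_g'$.

Both are probability measures. Their total mass is one, and after expansion the coefficient of each product $\prod_{g\in G}\rho_g$ is at least $1-\sum_{i\ge1}2^{-i}=0$. They are supported on multisets with sum zero and at most $3d^2$ elements, each of magnitude at most $2^l$. Every term of $A_l-A_{l-1}$ has a factor from step $l-1$, and $\prod_g(1+\|\alpha_g-1\|)\le e$. Hence $\|A_l-A_{l-1}\|\le C2^{-l}$, and likewise for $A'_l$.

Raise $A_l'\equiv A_l[(e_0-2^{-l}e_l)/L]$ to the power $L$ and interpolate once more:

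$$A_l^L[e_0]\equiv(A_l')^L[2^{-l}e_l]\equiv(A_l')^L\sum_{i=0}^d\ell_i(2^{-l})[ie_l].$$

Therefore $\nu_l\equiv\pi_l$, where

$$\nu_l=\ell_0(2^{-l})(A_l')^L,\qquad\pi_l=A_l^L[e_0]-(A_l')^L\sum_{i=1}^d\ell_i(2^{-l})[ie_l].$$

These measures vanish for $l=0$ and satisfy ii). They satisfy iii) because $|\ell_i(2^{-l})-\ell_i(0)|\le C_12^{-l}$.

*Symmetrization.* All the multisets involved have at most $k=3d^2L+d$ elements. Pad each with zeros to length $k$ and order it uniformly at random. This does not increase norms. The probability that $d$ given positions take given values is a polynomial of degree at most $d$ in the counts. This gives i). □

*Sensors.* Take $S=k^2$ sensors in a $k\times k$ array. Each observes a pair of elements of $V\cup\{0\}$ whose product has magnitude at most $2^n$. Thus $|\mathcal X|\le(2n+3)^{2S}$.

An observation is *consistent* if there are $\xi,\xi'\in(V\cup\{0\})^k$ such that sensor $(i,j)$ observes $(\xi_i,\xi_j')$. Define three additive functions:

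- $a$, the sum of the first entries in the first column;
- $b$, the sum of the second entries in the first row;
- $\Pi$, the sum over all sensors of the product of the two entries.

All three are bounded in magnitude by $S2^n$. On consistent observations, $a=\sum\xi_i$, $b=\sum\xi_j'$ and $\Pi=ab$.

*The certificate.* Write $\dot\nu_l=\nu_l-\nu_{l-1}$ and $\dot\pi_l=\pi_l-\pi_{l-1}$. With $l,l'\ge1$, let

$$\sigma_+=\sum_{l+l'\le n}\dot\pi_l\otimes\dot\nu_{l'},\qquad\sigma_-=\sum_{l+l'\le n}\dot\nu_l\otimes\dot\pi_{l'},\qquad\sigma=\sigma_+-\sigma_- .$$

By ii), these are measures on consistent observations. The first lives on $\{a\ge1,b=0\}$ and the second on $\{a=0,b\ge1\}$. Any $d$ sensors see at most $d$ coordinates of $\xi$ and at most $d$ of $\xi'$. By i), applied term by term, $\sum\sigma f=0$ for every $f$ of order $d$.

By iii),

$$\|\sigma_+-\pi_n\otimes\nu_n\|\le C\sum_{l+l'>n}2^{-l-l'}\le Cn2^{-n},$$

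and similarly for $\sigma_-$. So each of $\sigma_\pm$ is within $\delta=C_2n2^{-n}$ of a probability measure, for a constant $C_2\ge1$. For large $n$, it follows that $-\delta\le\sigma_\pm\le2$ pointwise and $\|\sigma\|\ge1$.

*Weights.* Number the elements of $V\cup\{0\}$ from $1$ to $2n+3$. Use these numbers to express consistency by equalities, and merge the equalities by (2) into $\chi$, with $|\chi|\le n^C$. Put

$$p=na\log2,\qquad q=nb\log2,\qquad u=2n\Pi+4nS2^n\chi,\qquad f_0=0 .$$

On inconsistent observations $|u|\ge2nS2^n$. On consistent ones $|u|=2n|ab|$. Hence $\mathcal C=\{u=0\}$ consists of the consistent observations with $ab=0$, and (1) holds for large $n$.

The instance of Lemma 3 has size $B\le n^C2^n$. On $\mathcal C$ its weights are $\mu_+=2^{na}$ and $\mu_-=2^{nb}$. One of them equals one, so $\omega\le|\mathcal X|+1\le n^C$.

*The risk.* Since $2/\delta\le2^n$, the bounds on $\sigma_\pm$ give $-\mu_-\le\sigma/\delta\le\mu_+$ everywhere. Hence, for every $f$ of order $d$,

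$$H_h(f)\ge\frac1\delta\sum_x(|\sigma|-\sigma f)=\frac{\|\sigma\|}\delta\ge\frac1\delta .$$

Thus $H_h^*/\omega\ge2^n/n^C$. Choose the largest $n$ allowed by Lemma 1 with the size bound $n^C2^n$. Then $n=O(\log t)$ and $2^n\ge t/(\log t)^C$, which proves part a).

*Selection.* Choose a decoy in which $\mu'_-$ has total mass $H_h^*/4$, and $\mu_+'$ is the smallest permitted multiple with $\mu'_+\ge\mu'_-$ everywhere. Since $1\le H_h^*\le H_h(0)\le2e^{2B}$, its size is $O(B)$. It has $\omega'=H_h^*/4\ge\omega$, and the constant function $1$ has hinge risk $H_h^*/2<H^*_h$. Lemma 2, with the largest $n$ that it allows, proves part b). □

## Appendix E
## Proof of Theorem 3

Let $n$ exceed a large absolute constant, and put $K=2^{n-2}$ and $r=8^n$. All instances below have size $O(n2^n)$. In Lemmas 1 and 2 we can therefore choose $n$ with $K\ge c\,t/\log t$.

*The instance.* Write an observation as $(j,i,k)\in\{0,\dots,n\}^3$, and let $\Sigma=2^i+2^k$. Put $\lambda_0=K/4$ and $\lambda_j=r$ for $1\le j<n$. Define

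$$\begin{aligned}
j<n:&\quad\mu_+=r^{2(\Sigma-2^{j+1})-1},&\mu_-&=\lambda_j\,r^{-2(\Sigma-2^{j+1})},\\
j=n:&\quad\mu_+=r^{2(\Sigma-3\cdot2^{n-1})},&\mu_-&=r^{-2(\Sigma-2^{n+1})}.
\end{aligned}$$

The logarithms are additive. At $(n,n,n)$ we have $\mu_-=1$, and at $(n,n,n-1)$ and $(n,n-1,n)$ we have $\mu_+=1$. Call these the *top points*. Everywhere else the smaller weight is at most $1/r$, so $\omega\le4$.

For an additive $f$, write its average over the exchange of $i$ and $k$ as $\bar f(j,i,k)=c_j+g_i+g_k$, with $g_0=0$. Define

$$\Delta_j=\bar f(j,j+1,0)-f(j,j,j)=g_{j+1}-2g_j\quad(j<n),$$

$$\Delta_n=f(n,n,n)-\bar f(n,n,n-1)=\Delta_{n-1}+g_{n-1}=\Delta_{n-1}+\sum_{j=0}^{n-2}2^{n-2-j}\Delta_j. \tag{7}$$

For $j<n$, the points $(j,j+1,0)$ and $(j,0,j+1)$ have $\mu_+=r$, and the point $(j,j,j)$ has $\mu_-=\lambda_j$.

*Part a).* Consider the symmetric function with

$$g_i=2^i-2\ \ (i\ge1),\qquad c_0=1,\qquad c_j=-1-2g_j\ \ (1\le j<n),\qquad c_n=-1-g_n-g_{n-1}.$$

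For $j<n$, the state $-1$ is heavier exactly when $\max(i,k)\le j$. For $j=n$, it is heavier except at $(n,n,n)$. So this function has margin at least one in favor of the heavier state everywhere except at $(0,0,0)$. That point costs $K/2$, the top points cost $2K+4$, and the rest cost at most $(n+1)^32^{n+2}/r\le1$. Thus $H_h^*\le5K/2+5$.

Now let $H_h(f)\le H_h^*+1$. Every state of weight $r$ then has margin at least $1-3K/r$, so $\Delta_j\ge2-6K/r$ for $1\le j<n$. Suppose that $f(0,0,0)\le0$. Then also $\Delta_0\ge1-3K/r$.

In (7), the coefficient of $\Delta_0$ is $K$, and the other coefficients sum to $K$. Hence $\Delta_n\ge3K-9K^2/r$. The top points cost at least $\Delta_n$, which contradicts the bound on $H_h(f)$. So $f(0,0,0)>0$ and $E^*\ge K/4$. Lemma 1 completes the proof.

*Part b).* Rescaling the loss and its argument does not change $P_\phi$. We may therefore assume $\phi(0)=1$ and $\phi(1)=1/2$. Convexity gives $\phi(-y)\ge1+y/2$ for $y\ge0$. Let $\Omega=r^{2^{n+3}}$, and choose $v>0$ with $\phi(v)=1/\Omega$.

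*Case 1: $\phi(-v)\ge K/4$.* Use three single-symbol alphabets, with $\mu_+=K\Omega$ and $\mu_-=1$. Then $\omega=1$. Considering $f\le v$ and $f\ge v$ separately gives $H_\phi^*\ge K/4$. The decoy $\mu'_\pm=K/16$ has $\omega'=K/16$ and $H'^*_\phi\le K/8$. Lemma 2 applies.

*Case 2: $\phi(-v)<K/4$.* Then $2v<K$. Use the instance defined at the start of this appendix. If $H_\phi(f)<r/2$, every state of weight at least $r$ has margin greater than one. Hence $\Delta_j>2$ for $1\le j<n$, and

$$g_2=\bar f(1,2,0)-f(1,0,0)>2 .$$

Induction gives $g_j>2^j-2$ for $j\ge2$, so $\Delta_n>2K$ by (7). At some top point, the state of weight one then has margin below $-K$. Therefore

$$H_\phi^*\ge\min\{r/2,\ \phi(-K)\}. \tag{8}$$

Take the decoy $\mu'_\pm(i,k)=(K/16)\,r^{\pm2(\Sigma-2)}$. It has $\omega'\ge K/16$. The total mass of $\mu_+'$ is at most $\Omega$, and the mass of $\mu_-'$ outside $(0,0)$ is at most $1/2$. The constant function $v$ has risk at most

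$$1+(K/16+1/2)K/4<r/2 .$$

The function $v(\mathbb I[i\ge1]+\mathbb I[k\ge1])$ has risk at most

$$K/8+1+\tfrac12\phi(-K)<\phi(-K),$$

because $\phi(-K)>K/2$. By (8), $H'^*_\phi<H_\phi^*$. Lemma 2 gives $P_\phi\ge\epsilon K/64$. □
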